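# GENERATIVE EXPONENT TWO, STATISTICAL-QUERY COST $d^{H/2}$: CANCELLING THE VALUE CATALYST IN LONG-CONTEXT SOFTMAX ATTENTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A softmax head whose key is orthogonal to its value can be learned from a number of samples nearly linear in the dimension $d$. It was left open which coupling of several heads, if any, makes learning harder. We answer this for long contexts. Take a sum of $H$ heads with fixed Gram matrices and keys orthogonal to values, acting on $L$ isotropic Gaussian tokens, with $L$ polynomial in $d$. Every key direction of such a layer still has generative exponent two. Nevertheless, to find the span of the keys and values with polynomially many statistical queries requires an effective sample size of
$$\tilde\Omega\big(\min\{d^{\max(k^\star,2)/2},\ dL\}\big),$$
even with noiseless labels. Here $k^\star$ is the leap exponent of an explicit function of one token. A polynomial-time spectral algorithm matches this bound for every layer, up to logarithms, while $O(d)$ samples suffice with unlimited computation. We show that $k^\star\le H$, with equality for heads that share one key direction and one value direction and have alternating binomial weights. The smallest hard coupling therefore has three heads, and it costs $d^{3/2}$ once $L\ge\sqrt d$.

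## 1 INTRODUCTION

Two exponents predict the cost of learning a Gaussian index model with a fixed link. The *information exponent* (Ben Arous et al., 2021), and its multi-index form the *leap* (Abbe et al., 2023), describe algorithms that correlate the raw label with the input. The *generative exponent* (Damian et al., 2024; 2025) describes algorithms that may transform the label first. When it is at most two, a nearly linear number of samples is enough.

Anonymous (2026) finds two routes to the linear rate for one softmax head. The value direction is easy and then exposes the key, a mechanism called the *value catalyst*. Alternatively, the squared label exposes the key at degree two. The second route survives when heads occupy mutually orthogonal subspaces. Remark 14 of that paper asks for the minimal coupling through a shared key subspace that raises the exponent, and suggests that a symmetry might cancel the degree-two term. We determine how far the linear rate extends, for every fixed additive coupling, when the context length is polynomial in $d$.

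**Result.** In long contexts the degree-two term is never cancelled (Theorem 1). It is diluted, however, so that using it takes $dL$ samples. Below that budget, no statistical query improves on correlations with the raw label by more than logarithmic factors (Theorems 2 and 3). Those correlations can be cancelled. Write $y_\beta$ for the output of a head with key direction $w^\star$, value direction $u^\star$ and inverse temperature $\beta$. The noiseless label
$$y=y_1-2y_2+y_3$$
has statistical-query cost $\min\{d^{3/2},dL\}$. The analogous difference of $H\ge2$ heads costs $\min\{d^{H/2},dL\}$, and no coupling of $H$ heads costs more.

**The size of the gap.** Every layer we consider is identifiable from $O(d)$ samples. For $H\ge3$ the worst-case gap between statistics and computation is thus a factor $\min\{d^{H/2-1},L\}$, up to logarithms. It occurs with bounded weights, bounded temperatures and only two hidden directions.

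**Organisation.** Section 2 defines the model and $k^\star$. Section 3 treats the generative exponent, Section 4 constructs the hard layers, Section 5 states the lower bound, and Section 6 gives matching algorithms. Appendix A contains the proofs.

**Contributions.** Under the assumptions of Section 2 we prove:

1. A positive definite limit for the squared-label matrix of every coupling (Theorem 1).
2. The sharp bound $k^\star\le H$, and that a hard layer needs dependent keys, dependent values and opposing signs (Proposition 1).
3. A noiseless statistical-query lower bound for every coupling, which allows part of the layer to be revealed (Theorem 2).
4. Matching efficient estimators, and an inefficient estimator using $O(d)$ samples (Theorem 3).

**Related work.** *Attention.* Chen & Li (2024) prove a $d^{\Omega(H)}$ statistical-query lower bound for multi-head attention on two Boolean tokens, with polynomially bounded parameters. Our bound has Gaussian tokens, constant parameters and the exact exponent for each layer, but it needs a long context. Troiani et al. (2025) characterise message-passing thresholds at fixed $L$, and Arnaboldi et al. (2025) define a sequence information exponent for SGD. Duranthon et al. (2025) observe a hard phase that widens with $L$ in single-location regression.

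*Index models.* Damian et al. (2025) settle the low-degree complexity of fixed multi-index links. Our link changes with $L$, which is why their exponent stops predicting the cost. Our first estimator adapts their stagewise unfolding scheme.

The idea that summing many terms hides nonlinear functions of the label is due to Oko et al. (2024) and appears also in Defilippis et al. (2026). They study sums of many ridge functions with Gaussian label noise. Here all terms share their directions, the softmax normalisers make them dependent, and there is no noise. Cancelling low moments with alternating signs is a standard device (Diakonikolas et al., 2020). Controlling a query by its high moments over a random frame follows Brennan et al. (2021) and Diakonikolas et al. (2023).

## 2 SETUP AND THE TOKEN PROFILE

**Definition 1 (Coupled layer).** Let $w_1,\dots,w_H\in\mathbb R^d$ be distinct keys and $u_1,\dots,u_H\in\mathbb R^d$ nonzero values. Assume that their spans $W$ and $U$ are orthogonal, and put $S=W\oplus U$. For independent tokens $x_1,\dots,x_L\sim\mathcal N(0,I_d)$, the label is
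$$y=\sum_{h=1}^H\sum_{i=1}^L\frac{e^{\langle w_h,x_i\rangle}}{\sum_{j}e^{\langle w_h,x_j\rangle}}\,\langle u_h,x_i\rangle .$$
The *coupling* is the pair of Gram matrices of the keys and of the values.

The norm of a key is its inverse temperature. Heads with equal keys can be merged, so distinctness is no restriction. The learner knows the coupling, but not the position of the vectors in $\mathbb R^d$, and must estimate the projector $P_S$.

Throughout, the coupling and $\kappa\in(0,1)$ are fixed, $d$ is large, and
$$d^{\kappa}\le L\le d^{1/\kappa}.$$
Constants may depend on the coupling and on $\kappa$. The notation $\tilde O,\tilde\Omega$ hides powers of $\log d$.

Replacing each softmax denominator by its mean turns $Y=\sqrt L\,y$ into $L^{-1/2}\sum_iF(x_i)$, where
$$F(x)=\sum_he_h(x)\langle u_h,x\rangle,\qquad e_h(x)=e^{\langle w_h,x\rangle-\|w_h\|^2/2}.$$
We call $F$ the *token profile*. Since $\mathbb E F(x+z)=\sum_he^{\langle w_h,z\rangle}\langle u_h,z\rangle$, its Hermite tensors $T_m=\mathbb E[F(x)\,\mathrm{He}_m(x)]$ are the symmetric tensors with
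$$T_m[z,\dots,z]=m\sum_h\langle u_h,z\rangle\langle w_h,z\rangle^{m-1}.\tag{1}$$

**Definition 2 (Profile leap).** A subspace $S_0$ is *split* if $S_0=W_0\oplus U_0$ with $W_0\subseteq W$ and $U_0\subseteq U$. For a split $S_0\ne S$, let $S_1$ be its orthogonal complement in $S$. Let $k(S_0)$ be the lowest degree in the coordinates of $S_1$ among the Hermite terms of $F-\mathbb E[F\mid P_{S_0}x]$. The *profile leap* is
$$k^\star=\max_{S_0}k(S_0).$$

A single head has $k^\star=1$: the value is visible at degree one, and given the value so is the key. This is the value catalyst.

A statistical query is a Borel function $Q$ of one sample with values in $[0,1]$. If its mean is $\mu$, the oracle $\mathrm{VSTAT}(n)$ may return any number within $\max\{1/n,\sqrt{\mu(1-\mu)/n}\}$ of $\mu$ (Feldman et al., 2017). The parameter $n$ is the effective sample size.

## 3 IN LONG CONTEXTS NO COUPLING RAISES THE GENERATIVE EXPONENT

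Following Anonymous (2026), the information exponent $\mathrm{IE}_w$ of a unit vector $w$ is the lowest positive degree at which $y$ correlates with a Hermite polynomial in the scores $(\langle w,x_i\rangle)_{i\le L}$. The generative exponent $\mathrm{GE}_w$ is the minimum of this degree over square-integrable transforms of $y$.

**Theorem 1 (The squared label sees every direction).** *For every coupling,*
$$M_L:=\sum_{i=1}^L\mathbb E\big[Y^2(x_ix_i^\top-I)\big]=2\,\mathbb E\big[\nabla F\,\nabla F^\top\big]+O(L^{-1/2}).$$
*Both matrices vanish on $S^\perp$, and the limit is positive definite on $S$. Hence there is an $L_0$, depending only on the coupling, such that for $L\ge L_0$ every unit $w\in W$ has $\mathrm{IE}_w=\infty$ and $\mathrm{GE}_w=2$.*

Proof in Appendix A.2.

So no symmetry of a coupling can cancel the degree-two term at all context lengths. The signal $M_L$ is of constant size, however, while the matrix $\sum_i(x_ix_i^\top-I)$ used to read it has entries of size $\sqrt L$. This is the origin of the threshold $dL$.

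## 4 $H$ HEADS CAN CANCEL THE CATALYST TO ORDER $H$

**Definition 3 (Difference layer).** For orthonormal $w^\star,u^\star$ and $\beta>0$, take
$$w_h=h\beta\,w^\star,\qquad u_h=(-1)^{h-1}\binom{H-1}{h-1}u^\star,\qquad h=1,\dots,H.$$

**Proposition 1 (Range of the profile leap).**

1. *Every coupling has $k^\star\le H$.*
2. *We have $k^\star\le2$ if the keys are linearly independent, if the values are linearly independent, or if $\langle u_h,u_{h'}\rangle\ge0$ for all $h,h'$.*
3. *For $H\ge2$, the difference layer has $k^\star=k(\{0\})=H$ and $k(\operatorname{span}u^\star)=H-1$.*

Proof in Appendix A.3.

In particular, sharing a key subspace does not by itself make a layer hard.

## 5 LABEL TRANSFORMS CANNOT RESTORE THE CATALYST

A large leap ordinarily obstructs only correlational queries. In a long context it obstructs all statistical queries, up to the budget $dL$.

**Theorem 2 (Noiseless lower bound).** *Fix a coupling and a split subspace $S_0\ne S$, and let $k=k(S_0)$. Give the learner a copy of the layer, and generate noiseless labels after rotating the layer by a hidden Haar-random orthogonal map that fixes $S_0$ pointwise. There is a constant $C$ such that the following holds for large $d$ and $\log d\le q\le\sqrt d$. Suppose an algorithm makes at most $e^q$ adaptive queries to $\mathrm{VSTAT}(n)$, where*
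$$n\le\frac1C\min\Big\{\Big(\frac dq\Big)^{\max(k,2)/2},\ \frac{dL}{q\log^Cd}\Big\}.$$
*Then there are valid answers under which its output unit vector $\hat z$ satisfies $\mathbb E\|P_{S_1}\hat z\|^2\le C/d$, where $S_1$ is the rotated complement of $S_0$ in $S$.*

Proof in Appendices A.4 and A.5.

The output is no better than a random guess. Adding independent label noise cannot help, since it can be averaged into the query.

The proof rests on one calculation. Consider two copies of the layer whose hidden coordinates have correlation $\rho\le1/4$. After a negligible truncation, the inner product of their likelihood ratios is
$$\frac1{1-\xi(\rho)}+O(1/L),$$
where $\xi(\rho)=O(\rho^k)$ is the correlation of the unrevealed parts of their profiles. This controls every label transform at once. Below degree $k$, only the $O(1/L)$ term carries signal.

## 6 MATCHING ALGORITHMS

**Theorem 3 (Upper bounds).** *Fix a coupling and $\varepsilon>0$. Each of the following estimators returns a projector $\hat P$ with $\|\hat P-P_S\|\le\varepsilon$ with probability at least $0.9$:*

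1. *a polynomial-time estimator using $\tilde O(d^{\max(k^\star,2)/2})$ samples;*
2. *a polynomial-time estimator using $\tilde O(dL)$ samples;*
3. *an estimator with unrestricted running time using $O(d)$ samples.*

*If a split subspace $S_0$ is revealed, $k^\star$ in part 1 may be replaced by the maximum of $k(S_0')$ over split $S_0'$ with $S_0\subseteq S_0'\ne S$. All three bounds allow independent Gaussian noise of variance $O(1/L)$ in $y$, which is the order of the variance of $y$ itself.*

Proof in Appendix A.6.

Say that a problem has *cost* $n^\star$ if a polynomial-time algorithm solves it from $\tilde O(n^\star)$ samples, while polynomially many statistical queries require $\mathrm{VSTAT}(\tilde\Omega(n^\star))$.

**Corollary 1 (The cost of every coupling).** *Under the assumptions of Section 2, recovering $S$ has cost*
$$\min\{d^{\max(k^\star,2)/2},\ dL\}.$$
*For $H\ge2$, the largest cost among couplings of $H$ heads is $\min\{d^{H/2},dL\}$, attained by the difference layer. For $H\ge3$, revealing $u^\star$ lowers the cost of that layer to $\min\{d^{(H-1)/2},dL\}$.*

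*Proof.* Apply Theorem 2 with a maximising $S_0$ and $q=O(\log d)$, taking $\hat z$ to be a random unit vector in the range of $\hat P$. For the last claim take $S_0=\operatorname{span}u^\star$. Theorem 3 and Proposition 1 give the rest. □

## 7 DISCUSSION

In long contexts, one or two heads can always be learned at a nearly linear rate, and three heads cannot always be learned at that rate by statistical queries. The generative exponent is two in both cases. What separates them is the leap of the token profile. For the difference layer with $H\ge3$ and $L\ge d^{H/2-1}$, perfect knowledge of the value saves exactly a factor $\sqrt d$, up to logarithms.

**Limitations.** The lower bound concerns statistical queries, not all polynomial-time algorithms. The matching algorithms work with samples, and we do not claim to implement them with $\mathrm{VSTAT}$ at the same parameter. Constants are not uniform in the coupling. We recover $S$ and do not treat the separation of individual heads within it. Whether an exceptional coupling has generative exponent above two at some short context $L<L_0$ remains open.

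## A DEFERRED PROOFS

We call a quantity *negligible* if it is $O(L^{-p})$ for every fixed $p$. We use Gaussian hypercontractivity in the form $\|f\|_p\le p^{m/2}\|f\|_2$, for polynomials $f$ of degree $m$ and $p\ge2$ (O'Donnell, 2014).

### A.1 Expanding the softmax normalisers

Write $\bar f=L^{-1}\sum_if(x_i)$ for a token average. Set
$$t_h=1/\bar e_h,\qquad g_t=\sum_ht_he_hu_h,\qquad g=\sum_he_hu_h .$$
Then, exactly,
$$Y=L^{-1/2}\sum_i\langle g_t(x_i),x_i\rangle .$$
The vectors $g_t(x_i)\in U$ depend only on the $W$-components of the tokens, which we call the *key coordinates*. Given these, $Y$ is a centred Gaussian with variance $\overline{\|g_t\|^2}$.

**Lemma 1.** *Let $(x_i,x_i')$ be i.i.d. pairs with standard Gaussian marginals, and define $t'$ from the $x_i'$. Let $\Pi$ be a fixed polynomial in $t$, $t'$ and finitely many averages $\bar f$, where each $f(x,x')$ has bounded moments of every order. Let $\Pi_\infty$ be its value at $t=t'=\mathbf 1$ and $\bar f=\mathbb Ef$. Then*
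$$\Pi=\Pi_\infty+\bar\psi+\mathrm{rem},\qquad\mathbb E\psi=0,\qquad\|\mathrm{rem}\|_p\le C_p/L,$$
*where $\bar\psi$ is the linearisation of $\Pi$ in the token averages.*

*Proof.* The Marcinkiewicz–Zygmund inequality gives $\|\bar f-\mathbb Ef\|_p\le C_pL^{-1/2}$. Jensen's inequality gives $t_h\le\overline{1/e_h}$, so $t_h$ has bounded moments. The identity
$$t_h=1-(\bar e_h-1)+t_h(\bar e_h-1)^2$$
proves the claim for $t_h$. By Hölder's inequality, the claim is preserved under sums and products. □

In particular, $\|\Pi-\Pi_\infty\|_p=O(L^{-1/2})$ and $\mathbb E\Pi-\Pi_\infty=O(1/L)$. Deviations of constant size have negligible probability.

### A.2 Proof of Theorem 1

Both matrices vanish on $S^\perp$. Negating the $U$-components of the tokens negates $Y$ and $F$, so neither matrix has a $W$–$U$ block.

For a unit $z\in U$, conditioning on the key coordinates gives
$$z^\top M_Lz=2\,\mathbb E\,\overline{\langle g_t,z\rangle^2}=2\,\mathbb E\langle g,z\rangle^2+O(1/L),$$
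and $\langle g,z\rangle=\langle\nabla F,z\rangle$.

For $z\in W$, put $c_{hh'}=\mathbb E[e_he_{h'}]=e^{\langle w_h,w_{h'}\rangle}$. The conditional variance $\sum_{h,h'}\langle u_h,u_{h'}\rangle t_ht_{h'}\overline{e_he_{h'}}$ has linearisation $\bar\psi$, where
$$\psi=\sum_{h,h'}\langle u_h,u_{h'}\rangle\big(e_he_{h'}-c_{hh'}-c_{hh'}(e_h+e_{h'}-2)\big).$$
Take $\|z\|=1$. The sum $\sum_i\mathrm{He}_2(\langle z,x_i\rangle)$ is centred with $L^2$ norm $\sqrt{2L}$, so Lemma 1 gives
$$z^\top M_Lz=\mathbb E[\psi\,\mathrm{He}_2(\langle z,x\rangle)]+O(L^{-1/2}).$$
The correlations of $e_h$ and $e_he_{h'}$ with $\mathrm{He}_2(\langle z,x\rangle)$ are $\langle w_h,z\rangle^2$ and $c_{hh'}\langle w_h+w_{h'},z\rangle^2$. The main term is therefore
$$2\sum_{h,h'}\langle u_h,u_{h'}\rangle c_{hh'}\langle w_h,z\rangle\langle w_{h'},z\rangle=2\,\mathbb E\langle\nabla F,z\rangle^2 .$$

For general $z$ we have
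$$\langle\nabla F,z\rangle=\sum_he_h(x)\big(\langle u_h,z\rangle+\langle w_h,z\rangle\langle u_h,x\rangle\big).$$
Distinct exponentials are linearly independent over polynomials, so this vanishes identically only if $z\perp S$. The limit is thus positive definite on $S$, and $\mathrm{GE}_w\le2$ for large $L$.

The remaining claims follow as in Anonymous (2026). The label has mean zero given the key coordinates, so $\mathrm{IE}_w=\infty$. It is unchanged when all tokens are shifted by the same vector of $W$, so it is independent of $\sum_i\langle w,x_i\rangle$. By exchangeability, no transform of $y$ correlates with any $\langle w,x_i\rangle$. □

### A.3 Proof of Proposition 1

Let $\mathcal A_k(S_0)$ be the span of $S_0$ and all vectors
$$T_{a+m}[b_1,\dots,b_a,z_1,\dots,z_{m-1},\cdot\,],\qquad a\ge0,\quad1\le m\le k,\quad b_j\in S_0,\quad z_j\in\mathbb R^d .$$
Decomposing each $z_j$ along $S_0$ and $S_1$ shows that $k(S_0)\le k$ if and only if $\mathcal A_k(S_0)\ne S_0$. The reflection that negates $U$ changes the sign of every $T_m$. Hence $\mathcal A_k$ maps split subspaces to split subspaces.

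For $z_j\in W$ and $b\in U$, put $p(w)=\prod_{j<m}\langle w,z_j\rangle$. Equation (1) gives
$$T_m[z_1,\dots,z_{m-1},\cdot\,]=\sum_hp(w_h)u_h,\qquad T_{m+1}[b,z_1,\dots,z_{m-1},\cdot\,]=\sum_hp(w_h)\langle u_h,b\rangle w_h.\tag{2}$$

*Part 1.* Polynomials of degree at most $H-1$ interpolate arbitrary values on $H$ distinct points. By (2), $\mathcal A_H(S_0)$ always contains $U$, and it contains $W$ if $U_0=U$. So $\mathcal A_H(S_0)\neq S_0$ whenever $S_0\ne S$.

*Part 2.* If the keys are independent, linear polynomials suffice in the preceding argument. In the other two cases, first suppose $W_0=W$. Then all $z_j$ in (2) lie in $S_0$, so $\mathcal A_1(S_0)\supseteq U$ and $k(S_0)=1$. Now suppose $W_0\ne W$.

- If the values are independent, the vectors $T_2[b,\cdot\,]=\sum_h\langle u_h,b\rangle w_h$ span $W$.
- If all $\langle u_h,u_{h'}\rangle\ge0$, put $b=T_1=\sum_hu_h$. Either $b\notin S_0$ and $k(S_0)=1$, or $\mathcal A_2(S_0)$ contains the range of $\sum_h\langle u_h,b\rangle w_hw_h^\top$. That range is $W$, because each $\langle u_h,b\rangle>0$.

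*Part 3.* Here $T_m[z,\dots,z]$ is $m\beta^{m-1}\langle u^\star,z\rangle\langle w^\star,z\rangle^{m-1}$ times
$$\sum_h(-1)^{h-1}\binom{H-1}{h-1}h^{m-1}.$$
This finite difference of order $H-1$ is zero for $m<H$ and nonzero for $m=H$. □

### A.4 The likelihood of two correlated layers

Fix $S_0$ and $k=k(S_0)$. Write $S_1=W_1\oplus U_1$ and $r=\dim S_1$. Let $\zeta$ collect the $S_0$-coordinates of the tokens, and let $Z\in\mathbb R^{L\times r}$ collect their $S_1$-coordinates.

Put $g_0=P_{U_0}\mathbb E[g\mid P_{W_0}x]$, so that $F_0:=\mathbb E[F\mid P_{S_0}x]=\langle g_0(x),x\rangle$. Rescale the values so that $\mathbb E(F-F_0)^2=1$. The learner knows $F_0$, so we may replace the label by
$$R=Y-L^{-1/2}\sum_iF_0(x_i)=L^{-1/2}\sum_i\langle b_i,x_i\rangle,\qquad b_i=g_t(x_i)-g_0(x_i).$$

For $\rho\in[0,1)$, let $Z'=\rho Z+\sqrt{1-\rho^2}\,\tilde Z$, with $\tilde Z$ an independent copy of $Z$. Primes denote quantities computed from $(\zeta,Z')$. Given the key coordinates of both copies, $(R,R')$ is a centred Gaussian pair with variances and covariance
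$$V=\overline{\|b\|^2},\qquad V'=\overline{\|b'\|^2},\qquad\Gamma=\overline{\langle b,(P_{U_0}+\rho P_{U_1})b'\rangle}.$$
Lemma 1 applies to these three quantities, uniformly in $\rho$. Their limits are $1$, $1$ and
$$\xi(\rho)=\mathbb E\big[(F-F_0)(x)\,(F-F_0)(x')\big]=\sum_{m\ge k}\xi_m\rho^m,\qquad\xi_m\ge0,\quad\sum_m\xi_m=1.$$

Choose $r_0$ with $\mathbb P(\|P_Wx\|\le r_0)\ge0.9$. Let $\mathcal G$ be the event that all of the following hold:

- $|V-1|\le0.1$ and $t\in[1/2,2]^H$;
- $\overline{\|P_{U_1}b\|^2}\ge\frac12\mathbb E\|P_{U_1}g\|^2$;
- at least $3L/4$ tokens satisfy $\|P_Wx_i\|\le r_0$.

This event depends only on the key coordinates, and its complement has negligible probability. The next lemma is what allows noiseless labels.

**Lemma 2 (The two labels are rarely close).** *Let $\delta^2=V+V'-2\Gamma$. There are constants $C,N$ such that, for all $\rho\in[0,1)$,*
$$\mathbb E\big[1_{\mathcal G\cap\mathcal G'}\,\delta^{-2}\big]\le C(1-\rho)^{-N}.$$

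*Proof.* If $U_1\ne0$, then $\mathbb E\|P_{U_1}g\|^2>0$ by independence of the $e_h$. On $\mathcal G$ we then have $\delta^2\ge(1-\rho)\overline{\|P_{U_1}b\|^2}\ge c(1-\rho)$.

Suppose $U_1=0$. Then $W_1\ne0$ and $\delta^2=L^{-1}\sum_i\|g_t(x_i)-g_{t'}(x_i')\|^2$. The vectors
$$z_i=(P_{W_0}x_i,\,P_{W_1}x_i,\,P_{W_1}x_i')$$
are independent, with density at most $(1-\rho)^{-r/2}$.

*One token.* Freeze $t,t'$ at deterministic values in $[1/2,2]^H$, and pick $h$ with $P_{W_1}w_h\ne0$. The function $f(z)=\langle u_h,g_t(x)-g_{t'}(x')\rangle$ is a sum of at most $2H$ real exponentials. The frequency of $e_h(x)$ differs from all the others, and its coefficient is bounded away from zero.

Choose a direction on which the distinct frequencies have distinct projections. Fix a cube $\mathcal C$, with an edge in that direction, containing all $z$ with $\|P_Wx\|,\|P_Wx'\|\le r_0$. On each full segment $I$ of $\mathcal C$ parallel to that edge, equivalence of norms in finite dimension gives $\sup_I|f|\ge c$.

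The Turán–Nazarov inequality (Nazarov, 1993) states that a sum $f$ of $M$ exponentials with real exponents $\alpha_j$ satisfies, for measurable $E\subseteq I$,
$$\sup_I|f|\le e^{|I|\max_j|\alpha_j|}\,(C|I|/|E|)^{M-1}\sup_E|f| .$$
Together with Fubini's theorem, it gives for any constant $C_1$ and $\epsilon\le1$,
$$\mathbb P\big(z_i\in\mathcal C,\ \|g_t(x_i)-g_{t'}(x_i')\|\le C_1\epsilon\big)\le\pi:=C\epsilon^{1/(2H)}(1-\rho)^{-r/2}.$$

*All tokens.* On $\mathcal G\cap\mathcal G'\cap\{\delta\le\epsilon\}$, at least $L/2$ of the $z_i$ lie in $\mathcal C$, and at most $L/4$ of the differences exceed $2\epsilon$. Round the actual $(t,t')$ to a grid of spacing $\epsilon$, which has at most $(3/\epsilon)^{2H}$ points. For some grid point, at least $L/4$ of the independent events above then occur.

Let $N_0=2H(2H+3)$, which is at most $L/4$ for large $L$. A union bound gives
$$\mathbb P(\mathcal G\cap\mathcal G',\ \delta\le\epsilon)\le(3/\epsilon)^{2H}\min\{1,(16\pi)^{L/4}\}\le(3/\epsilon)^{2H}(16\pi)^{N_0}\le C\epsilon^3(1-\rho)^{-rN_0/2}.$$
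Integrating in $\epsilon$ proves the lemma. □

We now smooth the label temporarily. Let $\tilde R=R+\sigma\nu$, with $\nu$ an independent standard Gaussian and $0<\sigma\le1/L$. All bounds below are uniform in $\sigma$. Put $\tau^2=B\log L$, with the constant $B\ge6$ so large that
$$\mathbb P(\mathcal G,\ |\tilde R|\le\tau)\ge1-(dL)^{-2}.\tag{3}$$

Under the *reference law*, the tokens and a label $\eta$ are independent standard Gaussians. Write $\phi_\sigma$ for the $\mathcal N(0,\sigma^2)$ density and $\phi=\phi_1$. Restricted to the event in (3), the law of $(\zeta,\tilde R,Z)$ has the bounded density
$$\ell(\zeta,\eta,Z)=1_{\mathcal G}\,1_{|\eta|\le\tau}\,\phi_\sigma(\eta-R)/\phi(\eta)$$
with respect to the reference law. Expectations involving $\ell$ are taken under the reference law. Let $\ell_m$ be the component of $\ell$ of Hermite degree $m$ in $Z$, and set
$$\lambda_m=\mathbb E\ell_m^2,\qquad K(\rho)=\mathbb E[\ell(\zeta,\eta,Z)\,\ell(\zeta,\eta,Z')]=\sum_m\lambda_m\rho^m .$$

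**Lemma 3 (Kernel).** *For $0\le\rho<1$ we have $K(\rho)\le CL^{B/2}(1-\rho)^{-N}$. Uniformly for $0\le\rho\le1/4$,*
$$K(\rho)=\frac1{1-\xi(\rho)}+O(1/L).$$

*Proof.* Let $\mathsf p$ be the density of $(\tilde R,\tilde R')$ given the key coordinates, with independent smoothing noises. Then
$$K(\rho)=\mathbb E[1_{\mathcal G\cap\mathcal G'}J],\qquad J=\int_{-\tau}^{\tau}\frac{\mathsf p(\eta,\eta)}{\phi(\eta)}\,d\eta .$$
The integral $\int\mathsf p(\eta,\eta)\,d\eta$ is the conditional density of $\tilde R-\tilde R'$ at zero. Hence $J\le L^{B/2}/\delta$, and Lemma 2 gives the first claim.

Let $\rho\le1/4$, so that $\xi(\rho)\le1/4$. The event $\mathcal E=\mathcal G\cap\mathcal G'\cap\{|\Gamma|\le1/3\}$ has negligible complement. By Lemma 2 and Cauchy–Schwarz, that complement contributes negligibly to $K$.

Put $v=V+\sigma^2$ and $v'=V'+\sigma^2$. Direct computation gives
$$\frac{\mathsf p(\eta,\eta)}{\phi(\eta)}=\frac{e^{-D\eta^2/(2\Delta)}}{\sqrt{2\pi\Delta}},\qquad\Delta=vv'-\Gamma^2,\qquad D=(1-\Gamma)^2-(v-1)(v'-1).$$
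On $\mathcal E$ we have $D\ge0.43$ and $0.69\le\Delta\le1.24$. Therefore
$$J=D^{-1/2}+O(e^{-\tau^2/6})=D^{-1/2}+O(1/L).$$
Expand $D^{-1/2}$ around $(v,v',\Gamma)=(1,1,\xi(\rho))$, where it equals $(1-\xi(\rho))^{-1}$. Its second derivatives are bounded on the box $[0.9,1.11]^2\times[-1/3,1/3]$. By Lemma 1, both the linear term and the quadratic remainder have expectation $O(1/L)$. □

To match the variance-dependent tolerance of $\mathrm{VSTAT}$, we need the weighted norms $\Lambda_m=\mathbb E[\ell_m^2/\ell_0]$. We set $0/0=0$, noting that $\ell_m=0$ wherever $\ell_0=0$.

**Lemma 4 (Low degrees are weak).** *For each fixed $m\ge1$ we have $\Lambda_m\le C_m$. If $1\le m<k$, then $\Lambda_m\le C(\log L)^{2m}/L$.*

*Proof.* The series $K$ and $(1-\xi)^{-1}$ have nonnegative coefficients and are at most $2$ at $\rho=1/4$. So their $m$th coefficients lie in $[0,2\cdot4^m]$.

Truncate their difference at degree $D_0=\lceil\log_2L\rceil$. On $[0,1/8]$ this changes it by at most $2/L$, so by Lemma 3 the truncated polynomial is $O(1/L)$ there. By Markov's inequality for polynomials, each differentiation multiplies the supremum on this interval by at most $16D_0^2$. The series $(1-\xi)^{-1}$ has no terms of degree $1,\dots,k-1$. Hence
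$$\lambda_m\le C(\log L)^{2m}/L\qquad(1\le m<k).$$

The set $\{\ell_0\ge1/2\}$ contributes at most $2\lambda_m$ to $\Lambda_m$. Its complement has probability $O(1/L)$, because $\mathbb E\ell_0=1-O(1/L)$ by (3) and $\mathbb E\ell_0^2=K(0)=1+O(1/L)$.

On the complement we use the standard level-$m$ argument. Fix $(\zeta,\eta)$ and write $|\cdot|_p$ for norms in $Z$. The Ornstein–Uhlenbeck smoothing $f=\sum_m2^{-m}\ell_m$ is nonnegative, with $|f|_1=\ell_0$ and $\mathbb E|f|_2^2=K(1/4)\le2$. Let $f_m=2^{-m}\ell_m$ and $p=\log L$. Hölder's inequality and hypercontractivity give
$$|f_m|_2^2\le|f|_{p/(p-1)}\,|f_m|_p\le\ell_0^{1-2/p}\,|f|_2^{2/p}\,p^{m/2}\,|f_m|_2 .$$
Thus $|\ell_m|_2^2/\ell_0\le(4p)^m|f|_2^{4/p}$ when $\ell_0<1/2$. By Hölder's inequality again, this set contributes at most
$$(4p)^m(C/L)^{1-2/p}\,2^{2/p}=O\big((\log L)^m/L\big).$$
Adding the two contributions proves both claims. □

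### A.5 Proof of Theorem 2

Let $d'=d-\dim S_0$, and let $\tilde X\in\mathbb R^{L\times d'}$ hold the token coordinates in $S_0^\perp$. The hidden rotation is described by a uniform orthonormal frame $\theta\in\mathbb R^{d'\times r}$, with $Z=\tilde X\theta$. Let $j$ be an even integer in $[2q,2q+2]$. In this subsection, $\|\cdot\|_j$ denotes the $L^j$ norm over frames.

**Step 1: overlaps.** For independent frames put $\omega=\|\theta^\top\theta'\|_{\rm op}$. Each entry of $\theta^\top\theta'$ is distributed as a coordinate of a uniform unit vector, so $\|\omega\|_p\le C\sqrt{p/d}$.

If $1-\omega\le\epsilon^2/2$, there are unit vectors $a,a'\in\mathbb R^r$ with $\|\theta a-\theta'a'\|\le\epsilon$. Round both to an $\epsilon$-net. A spherical cap of Euclidean radius $3\epsilon\le1$ has measure at most $(3\epsilon)^{d'-1}$, so the event has probability at most $(3/\epsilon)^{2r}(3\epsilon)^{d'-1}$. Consequently
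$$\|(1-\omega)^{-1}\|_p\le C\qquad(1\le p\le d/4).$$

We use two further facts. First, a function $f$ of pure Hermite degree $m$ in $Z$ satisfies
$$|\mathbb E f(\tilde X\theta)f(\tilde X\theta')|\le\omega^m\,\mathbb Ef^2.$$
Second, for vectors $f_\theta$ and $\psi$ in a Hilbert space, Cauchy–Schwarz applied to $\mathbb E_\theta f_\theta^{\otimes j}$ and $\psi^{\otimes j}$ gives
$$\|\langle f_\theta,\psi\rangle\|_j\le\|\psi\|\cdot\|\langle f_\theta,f_{\theta'}\rangle\|_j^{1/2}.\tag{4}$$

**Step 2: removing the smoothing.** Fix a query $Q(\zeta,\eta,\tilde X)$. Let $\mu(\theta)$ be its mean under the noiseless label $R_\theta$, and $\mu^\sigma(\theta)$ its mean under the smoothed label.

For almost every choice of tokens, $\theta\mapsto R_\theta$ is nonconstant. Indeed, two frames with orthogonal ranges give the pair $(R,R')$ at $\rho=0$, for which $\mathbb E(R-R')^2\to2$. So $R-R'$ is a nonzero analytic function of the tokens and vanishes only on a null set.

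A nonconstant analytic function on the connected manifold of frames has an absolutely continuous law. The Gaussian smoothings of $Q$ in $\eta$ converge to $Q$ at Lebesgue-almost every $\eta$. Dominated convergence therefore gives $\mathbb E_\theta|\mu^\sigma-\mu|\to0$ as $\sigma\to0$.

Choose $\sigma$, depending on $Q$, so that $|\mu^\sigma-\mu|\le(dL)^{-2}$ with probability at least $1-e^{-j}$. Write $\ell^\theta=\ell(\zeta,\eta,\tilde X\theta)$. By (3), on this event,
$$|\mu(\theta)-\mathbb E[\ell^\theta Q]|\le2(dL)^{-2}.$$

**Step 3: one query.** Put $\mu_0=\mathbb E[\ell_0Q]$, which does not depend on $\theta$, and
$$s^2=\mathbb E[\ell_0(Q-\mu_0)^2]\le\mu_0(1-\mu_0).$$
Then $\mathbb E[\ell^\theta Q]-\mu_0=\sum_{m\ge1}I_m(\theta)$, where $I_m(\theta)=\mathbb E[\ell_m^\theta(Q-\mu_0)]$.

For fixed $m\ge2$, apply (4) to $\ell_m^\theta/\sqrt{\ell_0}$ and $\sqrt{\ell_0}(Q-\mu_0)$. This gives
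$$\|I_m\|_j^2\le C_m\,s^2\Lambda_m(j/d)^{m/2}.$$

The term $I_1$ is a linear function $\operatorname{tr}(A^\top\theta)$ of the frame. By Cauchy–Schwarz it is at most $s\sqrt{\Lambda_1}$ for every frame. So $\|A\|_F\le\|A\|_*\le s\sqrt{\Lambda_1}$, and
$$\|I_1\|_j^2\le C\,s^2\Lambda_1\,j/d .$$

For the degrees above a constant $m_0$, apply (4) to $\sum_{m>m_0}\ell^\theta_m$ and $Q$. By Lemma 3, the inner products are bounded by
$$\sum_{m>m_0}\lambda_m\omega^m\le\omega^{m_0/2}K(\sqrt\omega)\le CL^{B/2}\omega^{m_0/2}(1-\omega)^{-N}.$$
Since $j\le3\sqrt d$, Step 1 bounds the $L^j$ norm of this expression by $C_{m_0}L^{B/2}d^{-m_0/8}$. For a large enough constant $m_0$, we obtain $\|\sum_{m>m_0}I_m\|_j\le(dL)^{-2}$.

Combine these estimates with Lemma 4, Markov's inequality and Step 2. With probability at least $1-2e^{-j}$,
$$\gamma:=|\mu(\theta)-\mu_0|\le s\sqrt{\epsilon_\star}+5(dL)^{-2},\qquad\epsilon_\star=C\Big[\Big(\frac jd\Big)^{\max(k,2)/2}+\frac{j\log^Cd}{dL}\Big].$$
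Since $s^2\le\mu(1-\mu)+\gamma$, it follows that
$$\gamma\le2\sqrt{\epsilon_\star\,\mu(1-\mu)}+\epsilon_\star+10(dL)^{-2}.$$
The hypothesis on $n$, with a large enough constant, gives $n\epsilon_\star\le1/16$ and $n\le dL$. Hence
$$\gamma\le\tfrac12\sqrt{\mu(1-\mu)/n}+\tfrac1{2n},$$
and $\mu_0$ is a valid answer to $Q$.

**Step 4: adaptivity.** Let the oracle answer $\mu_0$ whenever it is valid, and the true mean otherwise. Fix the algorithm's randomness and consider the run in which every answer is $\mu_0$. Its queries and output do not depend on $\theta$. The actual run coincides with it except with probability $2e^{q-j}\le2/d$. A fixed unit vector has expected squared projection at most $r/d'$ on the range of $\theta$. Thus $\mathbb E\|P_{S_1}\hat z\|^2\le r/d'+2/d$. □

### A.6 Proof of Theorem 3

Let $\Psi_m=L^{-1/2}\sum_i\mathrm{He}_m(x_i)$. For every tensor $G$, the variable $\langle G,\Psi_m\rangle$ is a polynomial of degree $m$ with $L^2$ norm at most $\sqrt{m!}\,\|G\|_F$. Lemma 1 gives $\|Y-L^{-1/2}\sum_iF(x_i)\|_2=O(L^{-1/2})$. Hence, in Frobenius norm,
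$$\mathbb E[Y\Psi_m]=T_m+O(L^{-1/2}),\qquad\mathbb E[Y^2\Psi_2]=L^{-1/2}M_L.\tag{5}$$
The permitted noise changes neither mean.

With or without that noise, $Y$ has bounded moments and $\mathbb P(|Y|>\log d)$ is negligible. So replacing $Y$ by $\check Y=Y1_{|Y|\le\log d}$ changes (5) negligibly.

**Lemma 5.** *Let $A$ be a random $d_1\times d_2$ matrix, let $n\ge\min(d_1,d_2)$, and put $p=\max(2,\log n)$. Suppose $\|\langle G,A\rangle\|_p\le\Lambda\|G\|_F$ for all $G$. Then the mean $\hat A$ of $n$ independent copies satisfies*
$$\mathbb E\|\hat A-\mathbb EA\|\le C\Lambda\log(d_1+d_2)\sqrt{(d_1+d_2)/n}.$$

*Proof.* For independent centred matrices $A_i$, Tropp (2016) proves
$$\mathbb E\Big\|\sum_i A_i\Big\|\le C\sqrt{v\log(d_1+d_2)}+C\log(d_1+d_2)\big(\mathbb E\max_i\|A_i\|^2\big)^{1/2},$$
where $v=\max\{\|\sum_i\mathbb EA_iA_i^\top\|,\|\sum_i\mathbb EA_i^\top A_i\|\}$. Apply this to the centred copies divided by $n$. Then $v\le\Lambda^2(d_1+d_2)/n$. The maximal term is at most $2n^{1/p}\Lambda\sqrt{d_1d_2}/n\le2e\Lambda\sqrt{(d_1+d_2)/n}$. □

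By hypercontractivity, the hypothesis holds with $\Lambda=\tilde O(1)$ for $\check Y^2\Psi_2$. It also holds for every flattening of $\check Y\Psi_m$, including after contraction with fixed unit vectors.

**Part 2.** Lemma 5 estimates $L^{-1/2}M_L$ with error $\tilde O(\sqrt{d/n})$. By Theorem 1, this matrix has range $S$ and nonzero eigenvalues of order $L^{-1/2}$. The Davis–Kahan theorem shows that $n=\tilde O(dL)$ samples suffice.

**Part 1.** Let $A$ be a $d\times d_2$ matrix as in Lemma 5, with $n\ge d$. For a fixed $d\times d_2$ matrix $G$, let $O$ be an orthonormal basis of its row space. Applying the lemma to $AO$, which has at most $d$ columns, gives
$$\mathbb E\|(\hat A-\mathbb EA)G^\top\|=\tilde O\big(\|G\|\sqrt{d/n}\big).$$
Let $\hat A'$ come from an independent batch. Taking $G=\mathbb EA$, and conditionally $G=\hat A'-\mathbb EA$, yields
$$\mathbb E\big\|\hat A\hat A'^\top-(\mathbb EA)(\mathbb EA)^\top\big\|=\tilde O\Big(\|\mathbb EA\|\sqrt{d/n}+\sqrt{d(d+d_2)}\,/n\Big).\tag{6}$$

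Start from $S^{(0)}=\{0\}$, or from the revealed subspace, and set $S^{(j+1)}=\mathcal A_{k^\star}(S^{(j)})$. By Appendix A.3 these subspaces are split and reach $S$ within $2H$ steps. Each is spanned using only $a\le a_0$, for some constant $a_0$.

For a projector $P$ define
$$\mathsf B(P)=P+\sum_{a\le a_0}\ \sum_{1\le m\le k^\star}\ \sum_{b_1,\dots,b_a}T_{a+m}[b_1,\dots,b_a]\;T_{a+m}[b_1,\dots,b_a]^\top .$$
Here the $b_i$ run over an orthonormal basis of the range of $P$, and each contracted tensor is flattened to size $d\times d^{m-1}$. The map $\mathsf B$ is a polynomial in $P$ and is Lipschitz with a constant independent of $d$. The matrix $\mathsf B(P_{S^{(j)}})$ has range $S^{(j+1)}$, and its nonzero eigenvalues depend only on the coupling.

Given the current estimate $\hat P_j$, draw two fresh batches. Estimate each summand of $\mathsf B(\hat P_j)$ by (6), with $A=\check Y\,\Psi_{a+m}[b_1,\dots,b_a]$. Symmetrise the sum, and let $\hat P_{j+1}$ project onto its top $\dim S^{(j+1)}$ eigenvectors.

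By (5) and (6), $n=\tilde O(d^{\max(k^\star,2)/2})$ makes all estimation errors $o(1)$ in probability. The Davis–Kahan theorem then gives
$$\|\hat P_{j+1}-P_{S^{(j+1)}}\|\le C\|\hat P_j-P_{S^{(j)}}\|+o(1).$$
There are boundedly many stages, which proves Part 1.

**Part 3.** Take a $1/(2H+2)$-net of the unit sphere, of size $e^{O(d)}$. For $m\le H+1$ and net points $z_1,\dots,z_m$, the variable $Y\Psi_m[z_1,\dots,z_m]$ has bounded variance. For fixed $\epsilon>0$, median-of-means with $O(d/\epsilon^2)$ samples and (5) estimate all the numbers $T_m[z_1,\dots,z_m]$ simultaneously to accuracy $\epsilon$, with high probability.

Output the span of any layer with the given coupling whose tensors lie within $\epsilon$ of these estimates. The true layer qualifies. The tensors of the chosen and true layers differ by at most $4\epsilon$ in injective norm. They are supported on a common subspace of dimension at most $4H$, so they differ by $O(\epsilon)$ in Frobenius norm.

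By (2) and interpolation, $\sum_{m\le H+1}T_mT_m^\top$ has range $S$, where $T_m$ is flattened to size $d\times d^{m-1}$. Its nonzero eigenvalues depend only on the coupling. The Davis–Kahan theorem gives $\|\hat P-P_S\|=O(\epsilon)$, and a small constant $\epsilon$ completes the proof. □
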